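# Nearly Tight Bounds on the Latent Dimension of Lipschitz World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model encodes the state of a Markov Decision Process (MDP) as a vector and predicts rewards and transitions from that vector. The standard guarantees for these models assume that the latent transitions have a Lipschitz constant below $1/\gamma$, which appears to exclude any environment that pulls nearby states apart. In this paper, we show that the assumption can be met by every Lipschitz MDP on a compact space of finite doubling dimension, and we determine how many latent coordinates this takes. Let $d$ be the dimension of the state space, $L\ge2$ the Lipschitz constant of the true transitions, and $H=1/(1-\gamma)$. Up to logarithmic factors, the worst-case answer is $dH^3\log L$ for a Euclidean latent space. It is $dH\log L$ for the maximum norm, and no norm does better. The lower bounds hold even for models with a large error. The upper bounds rest on a new almost isometric embedding of snowflaked metrics, which improves the theorems of Gottlieb and Krauthgamer and of Bartal, Recht and Schulman to a nearly optimal dimension.

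## 1 Introduction

Many reinforcement learning agents plan in a learned space. An encoder maps each state to a vector in $\mathbb R^m$, and a model is trained to predict the next vector and the reward. The DeepMDP framework (Gelada et al. 2019) justifies this practice: if both predictions are accurate, values computed in the latent space are close to the true ones.

That analysis assumes $\gamma K<1$, where $K$ is the Lipschitz constant of the latent transitions in Wasserstein distance. The same condition runs through the theory of Lipschitz MDPs (Hinderer 2005; Rachelson and Lagoudakis 2010; Asadi, Misra, and Littman 2018; Zhou, Song, and Yüksel 2024). Gelada et al. describe it as a strong assumption that rules out divergent trajectories, and they leave its improvement to future work. However, $K$ depends on the encoder as well as on the environment. This raises a question that, to our knowledge, has not been answered:

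*Which environments have an accurate latent model with $\gamma K<1$, and how large must $m$ be?*

Our starting point comes from imitation learning. Maran, Metelli, and Restelli (2023) proved that the value function of a Lipschitz MDP remains Hölder continuous when $\gamma L\ge1$. Their proof works because raising distances to a power $\alpha$ turns an expansion factor $L$ into $L^\alpha$. We read this as a specification for an encoder: latent distances should be proportional to a small power of the true ones. The difficulty is that the proportionality must hold within a factor $1+O(1/H)$, at every scale, in a fixed dimension.

**Original Contributions** We answer the question up to logarithmic factors.

1. We prove that the $\alpha$-th power of the distance on a $d$-dimensional subset of Hilbert space embeds with distortion $1+\varepsilon$ in Euclidean dimension $\widetilde O(d\beta^{-1}\varepsilon^{-2})$, where $\beta=\min\{\alpha,1-\alpha\}$. The best earlier bound we know is $\widetilde O(d\beta^{-2}\varepsilon^{-3})$. For small $\alpha$, our result covers every doubling metric space (Section 4.1).
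2. We deduce that every Lipschitz MDP on a compact doubling space, deterministic or not, has an *exact* latent model with $\gamma K<1$. Its dimension is $\widetilde O(dH^3\log L)$ in the Euclidean norm and $\widetilde O(dH\log L)$ in the maximum norm (Section 4.2).
3. We show that one deterministic MDP forces both rates, for every encoder (Section 5).

## 2 Preliminaries

We collect the metric notions and external results that we use (Section 2.1), and then define latent models (Section 2.2).

### 2.1 Mathematical Background

**Notation** The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown. We write $\widetilde O(f)$ for $f\cdot(\log f)^{O(1)}$, and $\ell_p^m$ for $\mathbb R^m$ with the $p$-norm. An unmarked norm on a Hilbert space is the Hilbert norm. On a metric space $(\mathcal X,\varrho)$, the Wasserstein distance $\mathcal W(\mu,\nu)$ is the infimum of $\mathbb E\varrho(X,Y)$ over couplings of $\mu$ and $\nu$. The image of $\mu$ under $\phi$ is $\phi_\#\mu$.

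**Dimension** A set is *$r$-separated* if its distinct points are at distance at least $r$. For $d\ge1$, we write $\dim\mathcal X\le d$ if, for all $0<r\le R$,

$$\text{every $r$-separated subset of a ball of radius $R$ has at most }(4R/r)^d\text{ points.}\tag{1}$$

This property passes to subsets, and it holds in $\mathbb R^d$ by a volume comparison. It holds whenever the doubling dimension is at most $d$, that is, whenever each ball is covered by $2^d$ balls of half the radius. Conversely, it implies doubling dimension at most $3d$.

**Snowflakes** Let $0<\alpha\le1$. A map $\phi$ into a normed space is an *$(\alpha,D)$-snowflake embedding* if, for some $\lambda>0$,

$$\lambda\varrho(x,y)^\alpha\le\|\phi(x)-\phi(y)\|\le D\lambda\varrho(x,y)^\alpha\qquad\forall x,y\in\mathcal X.$$

**External Results** The proofs use the following facts.

- **(F1)** If $g\sim\mathcal N(0,I_m/m)$ and $0<u<1$, then $\mathbb P(|\|g\|-1|>u)\le2e^{-mu^2/8}$. This follows from the usual $\chi^2$ tail bound.
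- **(F2)** Consider finitely many events of probability at most $q$, each determined by a subset of a family of independent variables. Suppose each event shares variables with at most $M$ events, itself included. If $eqM\le1$, then with positive probability none occurs (the Lovász Local Lemma; Alon and Spencer 2016, Chapter 5).
- **(F3)** If $\mathcal Y\subseteq\mathcal X$ and $\dim\mathcal Y\le d$, every Lipschitz map from $\mathcal Y$ to a Banach space extends to $\mathcal X$ with a Lipschitz constant at most $Cd$ times larger (Lee and Naor 2005, Theorem 1.6).
- **(F4)** If $N$ unit vectors in $\ell_2^m$ have pairwise inner products at most $u$ in absolute value, and $N^{-1/2}\le u<1/2$, then $m\ge c\log N/(u^2\log(1/u))$ (Alon 2003, Theorem 9.3).
- **(F5)** The kernel $\exp(-\|x-y\|^2/t^2)$ is positive semidefinite on a Hilbert space (Schoenberg 1938).

### 2.2 Markov Decision Processes and Latent Models

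An MDP is a tuple $(\mathcal S,\mathcal A,p,r,\gamma)$, with transition kernel $p$, reward $r$, and discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$. The state space $(\mathcal S,\varrho)$ of the environment is a compact metric space with at least two points.

**Lipschitz MDPs** An MDP is *$L$-Lipschitz* if, for all states $s,s'$ and actions $a$,

$$\mathcal W\big(p(\cdot|s,a),p(\cdot|s',a)\big)\le L\varrho(s,s'),\qquad|r(s,a)-r(s',a)|\le\varrho(s,s').$$

The constant of the reward is set to $1$ by rescaling the metric, which does not change $L$.

**Definition 1.** Let $E$ be a normed space. A *$K$-Lipschitz latent model in $E$* consists of a Borel set $\mathcal Z\subseteq E$, a measurable encoder $\phi:\mathcal S\to\mathcal Z$, and an MDP $(\mathcal Z,\mathcal A,\bar p,\bar r,\gamma)$ that is $K$-Lipschitz for the norm of $E$. Its *losses* are

$$\eta_r=\sup_{s,a}|r(s,a)-\bar r(\phi(s),a)|,\qquad\eta_p=\sup_{s,a}\mathcal W\big(\phi_\#p(\cdot|s,a),\bar p(\cdot|\phi(s),a)\big).$$

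The model is *exact* if $\eta_r=\eta_p=0$.

These are the global DeepMDP losses, with the latent space scaled so that $\bar r$ is $1$-Lipschitz.

## 3 Latent Models based on Snowflake Embeddings

We first recall the guarantee that motivates the condition $\gamma K<1$.

**Theorem 1** (Gelada et al. 2019, Lemmas 1 and 2). *Consider a $K$-Lipschitz latent model with $\gamma K<1$ and an optimal latent policy $\bar\pi$. Its Q-functions in the environment and in the model satisfy*

$$\big|Q^{\bar\pi\circ\phi}(s,a)-\bar Q^{\bar\pi}(\phi(s),a)\big|\le\mathcal E:=H\Big(\eta_r+\frac{\gamma\,\eta_p}{1-\gamma K}\Big).$$

The theorem does not say that such a model exists with $\mathcal E$ small. A related dimension bound is due to Castro et al. (2023), who embed a behavioral distance of a finite MDP in $O(\varepsilon^{-2}\log|\mathcal S|)$ coordinates. It concerns a fixed policy and grows with the number of states. The next example shows that, for continuous states, an ordinary change of coordinates cannot help.

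**Example 1.** Let $\mathcal M_{d,L}$ be the following MDP.

- $\mathcal S$ is the closed unit ball of $\ell_2^d$.
- An action is a pair $(M,b)$, where $M$ is a $d\times d$ matrix of operator norm at most $L$, and $\|b\|\le L+1$.
- The next state is the projection of $Ms+b$ on $\mathcal S$.
- The reward is the first coordinate of $s$.

This MDP is $L$-Lipschitz. It is a controlled version of the clipped linear system of Maran, Metelli, and Restelli (2023). Repeating the action $(LI,0)$ for $n$ steps multiplies small distances near the origin by $L^n$. An exact model whose encoder is bi-Lipschitz with distortion $D$ must therefore have $K^n\ge L^n/D$ for every $n$, so $K\ge L$.

A snowflake embedding avoids this obstruction. The first two inequalities in the proof below are the ones behind the Hölder theorem of Maran, Metelli, and Restelli.

**Proposition 2.** *Let $\phi:\mathcal S\to E$ be an $(\alpha,D)$-snowflake embedding. After rescaling, $\phi$ is the encoder of an exact $DL^\alpha$-Lipschitz latent model of every $L$-Lipschitz MDP on $\mathcal S$.*

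*Proof.* Rescale so that $\lambda=\operatorname{diam}(\mathcal S)^{1-\alpha}$. The map $\phi$ is a homeomorphism onto the compact set $\mathcal Z=\phi(\mathcal S)$. Define $\bar r(\phi(s),a)=r(s,a)$ and $\bar p(\cdot|\phi(s),a)=\phi_\#p(\cdot|s,a)$. Both losses vanish. Let $(X,X')$ be an optimal coupling of $p(\cdot|s,a)$ and $p(\cdot|s',a)$. By Jensen's inequality,

$$\mathbb E\|\phi(X)-\phi(X')\|\le D\lambda\big(\mathbb E\varrho(X,X')\big)^\alpha\le D\lambda L^\alpha\varrho(s,s')^\alpha\le DL^\alpha\|\phi(s)-\phi(s')\|.$$

The reward $\bar r$ is $1$-Lipschitz because $\varrho\le\lambda\varrho^\alpha$ on $\mathcal S$. ∎

To get $\gamma DL^\alpha<1$, we need $\alpha=O(1/(H\log L))$ and $D=1+O(1/H)$. The dependence of the dimension on both $\alpha$ and $D$ is therefore essential.

## 4 Every Lipschitz MDP Has a Latent Model with $\gamma K<1$

We give the embedding theorem in Section 4.1 and apply it to MDPs in Section 4.2.

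### 4.1 Almost Isometric Snowflake Embeddings

Assouad (1983) embedded snowflakes of doubling spaces in Euclidean space with bounded distortion. Talagrand (1992) obtained distortion $1+\varepsilon$ for the real line in dimension $O_\alpha(\varepsilon^{-2})$. For doubling subsets of Hilbert space, Gottlieb and Krauthgamer (2015) obtained distortion $1+\varepsilon$ in dimension $\widetilde O(d^2\beta^{-2}\varepsilon^{-4})$. Bartal, Recht, and Schulman (2011) improved this to $\widetilde O(d\beta^{-2}\varepsilon^{-3})$; see Section 1.2 of the former paper. Through Proposition 2, their bound would give $\widetilde O(dH^5\log^2L)$ latent coordinates, for Euclidean state spaces only. We save a factor $1/(\beta\varepsilon)$.

**Theorem 3** (Snowflake Embedding). *Let $\dim\mathcal X\le d$, $\alpha\in(0,1)$, $\beta=\min\{\alpha,1-\alpha\}$, and $\varepsilon\in(0,1/2]$. Suppose that either*

*(i) $\mathcal X$ is a subset of a Hilbert space, or*

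*(ii) $\alpha\le\varepsilon/(2\log(66d))$.*

*Then there is $\phi:\mathcal X\to\ell_2^m$, with $m\le\dfrac{Cd}{\beta\varepsilon^2}\log\dfrac d{\beta\varepsilon}$, such that*

$$(1-\varepsilon)\varrho(x,y)^\alpha\le\|\phi(x)-\phi(y)\|\le(1+\varepsilon)\varrho(x,y)^\alpha\qquad\forall x,y\in\mathcal X.\tag{2}$$

Appendix B contains the proof. From the two preceding papers we take the use of a bounded transform of the distance at each scale. From Gottlieb and Krauthgamer we also take the step of working on nets and extending afterwards. The use of the Local Lemma to reduce dimension follows Gupta, Krauthgamer, and Lee (2003) and Abraham, Bartal, and Neiman (2009).

The saving comes from the treatment of scales. Gottlieb and Krauthgamer give separate coordinates to each of the roughly $1/(\beta\varepsilon)$ scales that influence a given distance. We let all scales share the same coordinates, and apply concentration to their sum.

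For $\alpha\le1/2$, the result is optimal up to logarithmic factors as soon as $d/\alpha\ge2\log_2(1/\varepsilon)$.

**Proposition 4.** *Let $d\ge1$ be an integer, $\alpha\le1/2$, $\varepsilon\le1/100$, and $2^{d/\alpha}\ge\varepsilon^{-2}$. There is a finite subset $\mathcal X$ of Hilbert space, with $\dim\mathcal X\le d$, for which (2) requires $m\ge cd/(\alpha\varepsilon^2\log(1/\varepsilon))$.*

We prove this in Appendix C.

### 4.2 Upper Bounds on the Latent Dimension

**Theorem 5** (Existence of Exact Latent Models). *Let $\dim\mathcal S\le d$, $L\ge2$, and $\kappa\in(0,1]$, and set $\ell=\log(d\log(8L)/\kappa)$. Every $L$-Lipschitz MDP on $\mathcal S$ has an exact $(1+\kappa)$-Lipschitz latent model*

*(a) in $\ell_2^m$, with $m\le C\,d\log(dL)\,\kappa^{-3}\,\ell$;*

*(b) in $\ell_\infty^m$, with $m\le C\,d\log(dL)\,\kappa^{-1}\,\ell^3$.*

*The encoders depend only on $(\mathcal S,\varrho)$, $L$, and $\kappa$.*

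*Proof.* Set $\varepsilon=\kappa/10$, and note that $e^{5\varepsilon}\le1+\kappa$.

(a) Apply Theorem 3(ii) with $\alpha=\varepsilon/(2\log(66dL))$. The dimension is as stated, and Proposition 2 gives the constant $\frac{1+\varepsilon}{1-\varepsilon}L^\alpha\le e^{3\varepsilon}$.

(b) Apply Theorem 3(ii) with accuracy $1/2$ and exponent $\alpha_0=1/(4\log(66d))$. This gives a map $\phi_0$ with $m_0\le Cd\log^2(2d)$ coordinates. As a map into $\ell_\infty^{m_0}$, it is an $(\alpha_0,3\sqrt{m_0})$-snowflake embedding.

Let $\tau=\varepsilon/\log(12\sqrt{m_0}L)$, so that $4^{-\tau}\ge1-\varepsilon$. Apply the map of Lemma 2 (Appendix A) to each coordinate of $\phi_0$. The resulting map $\phi$ has at most $Cm_0\tau^{-1}\log(4/\varepsilon)$ coordinates, which is within the stated bound. For $x\ne y$ it satisfies

$$1-2\varepsilon\le\frac{\|\phi(x)-\phi(y)\|_\infty}{\|\phi_0(x)-\phi_0(y)\|_\infty^\tau}\le1+\varepsilon.$$

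Proposition 2, with exponent $\alpha_0\tau$, gives the constant $\frac{1+\varepsilon}{1-2\varepsilon}(3\sqrt{m_0}L^{\alpha_0})^\tau\le e^{5\varepsilon}$. ∎

**Remark 1.** Taking $\kappa=1/H$ gives $\gamma K=1-(1-\gamma)^2<1$. Hence the assumption of Theorem 1 excludes no Lipschitz environment on a compact doubling space. A single encoder serves all rewards and all $L$-Lipschitz transition kernels.

## 5 The Tightness of the Latent Dimension

Theorem 5 uses an encoder that knows nothing about the dynamics, and it allows no error. One might expect a much smaller dimension from an approximate model tailored to one environment. For the MDP of Example 1, the gain is at most logarithmic.

**Theorem 6** (Lower Bounds). *Let $L\ge2$ and $0<\kappa\le1/400$. Suppose that $\mathcal M_{d,L}$ has a $(1+\kappa)$-Lipschitz latent model in an $m$-dimensional normed space $E$, with $\eta_r\le1/2$ and $\eta_p\le\kappa/20$. Then:*

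*(a) $m\ge\dfrac{d\log L}{6\kappa}$;*

*(b) if $E$ is Euclidean, $m\ge\dfrac{c\,d\log L}{\kappa^3\log(1/\kappa)}$.*

*Moreover, for every $K>1$, an exact $K$-Lipschitz latent model in any norm has $m\ge d\log L/\log K$.*

The proof is in Appendix C. Part (a) is a packing argument, of the kind that bounds topological entropy by dimension times the logarithm of a Lipschitz constant (Katok and Hasselblatt 1995, Section 3.2).

Part (b) uses two effects of the controls. Two states at distance about $L^{-1/\kappa}$ can be driven to opposite rewards in $1/\kappa$ steps, so their encodings are already far apart. Also, two pairs of states at comparable distances can be driven onto each other in one step, so their latent distances agree up to $O(\kappa)$ times the latent diameter. Together, these effects force exponentially many increments of the encoder to be almost orthogonal.

We can now state the answer in terms of the horizon.

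**Corollary 7** (Optimal Latent Dimension). *Let $d\ge1$ be an integer, $L\ge2$, $H\ge401$, and $\ell=\log(dH\log(8L))$. For $q\in\{2,\infty\}$, let $m_q$ be the least $m$ such that every $L$-Lipschitz MDP with $\dim\mathcal S\le d$ has an exact latent model in $\ell_q^m$ with $\gamma K<1$. Then*

$$\frac{c\,dH^3\log L}{\log H}\le m_2\le C\,dH^3\log(dL)\,\ell,\qquad c\,dH\log L\le m_\infty\le C\,dH\log(dL)\,\ell^3.$$

*The same bounds hold if exactness is replaced by $\mathcal E<H/22$. The lower bound on $m_\infty$ holds in every norm.*

*Proof.* The upper bounds follow from Theorem 5 and Remark 1.

For the lower bounds, set $\kappa=1/\gamma-1=1/(H-1)$. Take a model of $\mathcal M_{d,L}$ with $K<1+\kappa$ and $\mathcal E<H/22$. Since $1-\gamma K=\gamma(\kappa+1-K)$, we have $\eta_r<1/22$ and $22\eta_p<\kappa+1-K$.

Let $\Delta=\|\phi(e_1)-\phi(-e_1)\|$. The rewards give $\Delta\ge2-2\eta_r\ge1$. The action $(I,0)$ fixes both states, so $\Delta\le K\Delta+2\eta_p$. Hence $1-K\le2\eta_p$, and therefore $\eta_p<\kappa/20$. Theorem 6 now applies. ∎

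Values in $\mathcal M_{d,L}$ lie in $[-H,H]$. The lower bounds thus apply as soon as Theorem 1 certifies a small constant relative accuracy.

**Example 1 (continued).** Take $d=1$ and $L=2$. The state is one number, and the dynamics is $s'=\operatorname{clip}(a_1s+a_2,-1,1)$. The smallest exact Euclidean model with $\gamma K<1$ has between $cH^3/\log H$ and $CH^3\log H$ coordinates. With the maximum norm, $\widetilde O(H)$ coordinates suffice.

**Remark 2.** For $\gamma L\ge1$, let $\bar\alpha=\log(1/\gamma)/\log L$ be the critical Hölder exponent of Maran, Metelli, and Restelli. By the last claim of Theorem 6, an exact model of $\mathcal M_{d,L}$ with $\gamma K<1$ needs $m>d/\bar\alpha$ in any norm. Corollary 7 says that, up to logarithmic factors, the maximum norm attains $d/\bar\alpha$ and the Euclidean norm costs a further factor $H^2$.

## 6 Practical Considerations

The choice of latent norm changes the required dimension by a factor of about $H^2$. If a small Lipschitz constant is imposed on the latent transitions and the horizon is long, our results favor the maximum norm.

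The cubic bound is specific to the condition $\gamma K<1$. If one only wants $\alpha$-Hölder value functions to become Lipschitz functions of the encoding, constant distortion is enough. For small $\alpha$, Theorem 3 then uses $\widetilde O(d/\alpha)$ Euclidean coordinates.

Our results concern representation, and we make no claim that these encoders can be learned efficiently. They are necessarily rough: by inequality (6) in Appendix C, they must separate states that are exponentially close in $H$. The lower bounds use the global losses of Definition 1 and a rich action set. They do not cover losses averaged along a single policy.

## 7 Conclusions

We have studied which environments admit a latent model with $\gamma K<1$. Using the Hölder argument for value functions as a design for the encoder, we have shown that every Lipschitz MDP on a compact doubling space admits an exact one. The worst-case dimension is $dH^3\log L$ in the Euclidean norm and $dH\log L$ in the best norm, up to logarithmic factors. The Euclidean construction also gives a nearly optimal dimension reduction theorem for snowflakes. The logarithmic gaps remain open, as does the rate for other norms, such as $\ell_1$.

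## References

- Abraham, I.; Bartal, Y.; and Neiman, O. 2009. On low dimensional local embeddings. *SODA*.
- Alon, N. 2003. Problems and results in extremal combinatorics I. *Discrete Mathematics* 273.
- Alon, N.; and Spencer, J. 2016. *The Probabilistic Method*, 4th edition. Wiley.
- Asadi, K.; Misra, D.; and Littman, M. 2018. Lipschitz continuity in model-based reinforcement learning. *ICML*.
- Assouad, P. 1983. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.
- Bartal, Y.; Recht, B.; and Schulman, L. 2011. Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. *SODA*.
- Castro, P. S.; Kastner, T.; Panangaden, P.; and Rowland, M. 2023. A kernel perspective on behavioural metrics for Markov decision processes. arXiv:2310.19804.
- Gelada, C.; Kumar, S.; Buckman, J.; Nachum, O.; and Bellemare, M. 2019. DeepMDP: learning continuous latent space models for representation learning. *ICML*. arXiv:1906.02736.
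- Gottlieb, L.-A.; and Krauthgamer, R. 2015. A nonlinear approach to dimension reduction. *Discrete Comput. Geom.* 54. Preliminary version in *SODA* 2011. arXiv:0907.5477.
- Gupta, A.; Krauthgamer, R.; and Lee, J. R. 2003. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*.
- Hinderer, K. 2005. Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.* 62.
- Katok, A.; and Hasselblatt, B. 1995. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.
- Lee, J. R.; and Naor, A. 2005. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160.
- Maran, D.; Metelli, A. M.; and Restelli, M. 2023. Tight performance guarantees of imitator policies with continuous actions. *AAAI*. arXiv:2212.03922.
- Rachelson, E.; and Lagoudakis, M. 2010. On the locality of action domination in sequential decision making. *ISAIM*.
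- Schoenberg, I. J. 1938. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.
- Talagrand, M. 1992. Approximating a helix in finitely many dimensions. *Ann. Inst. H. Poincaré Probab. Statist.* 28.
- Zhou, Y.; Song, Y.; and Yüksel, S. 2024. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.

## A General Lemmas

**Lemma 1.** *Let $\mathcal X$ be finite with $\dim\mathcal X\le d$, and let $\rho>0$. There is a map $h$ from $\mathcal X$ to the nonnegative Euclidean unit vectors of $\mathbb R^{\mathcal X}$ such that $h_z(x)=0$ when $\varrho(x,z)\ge\rho$, and*

$$\|h(x)-h(y)\|\le24d\,\varrho(x,y)/\rho.$$

*Proof.* Let $\mathcal Y$ be a maximal $\rho/2$-separated subset of $\mathcal X$. Put $w_z=0$ for $z\notin\mathcal Y$, and

$$w_z(x)=\exp\big(4d\,(1-\varrho(x,z)/\rho)_+\big)-1\qquad\text{for }z\in\mathcal Y.$$

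By (1), the vector $w(x)$ has at most $8^d$ nonzero entries. Some $z\in\mathcal Y$ is within $\rho/2$ of $x$, so $\|w(x)\|\ge e^{2d}-1\ge(2\cdot8^d)^{1/2}$. The mean value theorem gives

$$|w_z(x)-w_z(y)|\le\frac{4d\,\varrho(x,y)}\rho\big(1+w_z(x)+w_z(y)\big).$$

Assume $\|w(x)\|\ge\|w(y)\|$. Taking the Euclidean norm over the union of the two supports gives $\|w(x)-w(y)\|\le12d\,\varrho(x,y)\|w(x)\|/\rho$. Set $h=w/\|w\|$, and use $\|h(x)-h(y)\|\le2\|w(x)-w(y)\|/\|w(x)\|$. ∎

The next lemma uses Assouad's device of summing scales along residue classes.

**Lemma 2.** *Let $\tau,\varepsilon\in(0,1/2]$ and $P=\lceil2\tau^{-1}\log_2(4/\varepsilon)\rceil$. There is $w:\mathbb R\to\ell_\infty^{8P}$ such that*

$$(4^{-\tau}-\varepsilon)|u-v|^\tau\le\|w(u)-w(v)\|_\infty\le(1+\varepsilon)|u-v|^\tau\qquad\forall u,v\in\mathbb R.$$

*Proof.* Let $g$ be the $8$-periodic function that equals $0$ on $[0,3]$, equals $1$ on $[4,7]$, and is linear on $[3,4]$ and $[7,8]$. For $0\le i<P$ and $0\le k<8$, set

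$$w_{i,k}(u)=\sum_{j\in\mathbb Z,\ j\equiv i\ (\mathrm{mod}\ P)}2^{j\tau}\big(g(2^{-j}u+k)-g(k)\big).$$

Let $\sigma=v-u>0$. Between $u$ and $v$, the $j$-th term changes by at most

$$2^{j\tau}\min\{1,2^{-j}\sigma\}\le\sigma^\tau2^{-\tau|j-\log_2\sigma|}.$$

Since every term vanishes at $0$, this also proves convergence. In one residue class, the terms with $|j-\log_2\sigma|\ge P/2$ change in total by at most

$$2\sigma^\tau\frac{\varepsilon/4}{1-\varepsilon^2/16}\le\varepsilon\sigma^\tau.$$

At most one other term remains, which proves the upper bound.

For the lower bound, choose $j$ with $2^{-j}\sigma\in[2,4)$, so that $|j-\log_2\sigma|<2\le P/2$. Choose $k$ with $2^{-j}u+k\in[2,3)$ modulo $8$. Then $2^{-j}v+k\in[4,7)$ modulo $8$. The $j$-th term therefore changes by exactly $2^{j\tau}\ge4^{-\tau}\sigma^\tau$, and the rest of its class by at most $\varepsilon\sigma^\tau$. ∎

## B Proofs for the Snowflake Embedding

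We first reduce the dimension of any Hilbert space embedding that is built from local pieces. We then construct the pieces.

**Lemma 3.** *Let $\mathcal X$ be finite with $\dim\mathcal X\le d$. Let $\alpha\in(0,1)$, $\beta=\min\{\alpha,1-\alpha\}$, $\varepsilon,\theta,\omega\in(0,1]$, $R\ge1$, and $t_j=e^{\theta j}$ for $j\in\mathbb Z$. For each $j$, let $\psi_j=(\psi_{j,z})_{z\in\mathcal X}$ map $\mathcal X$ into an orthogonal sum $\bigoplus_z\mathcal H_{j,z}$ of finite-dimensional Hilbert spaces. Assume that, for all $x,y,z$ and $j$:*

- *(L1) $\|\psi_j(x)\|=1$ and $\|\psi_j(x)-\psi_j(y)\|\le2\varrho(x,y)/t_j$;*
- *(L2) $\psi_{j,z}(x)=0$ if $\varrho(x,z)>Rt_j$;*
- *(L3) $\Gamma(x,y):=\omega\big(\sum_jt_j^{2\alpha}\|\psi_j(x)-\psi_j(y)\|^2\big)^{1/2}\le3\varrho(x,y)^\alpha$.*

*If $m\ge Cd\varepsilon^{-2}\big(\log R+\beta^{-1}\log\frac d{\beta\theta\varepsilon}\big)$, there is $\phi:\mathcal X\to\ell_2^m$ with*

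$$\big|\|\phi(x)-\phi(y)\|-\Gamma(x,y)\big|\le\varepsilon\varrho(x,y)^\alpha\qquad\forall x,y\in\mathcal X.$$

*Proof.* **Step 1: parameters and nets.** By (F3), there is $\Lambda$ with $4\le\Lambda\le Cd$ such that every $(4/t)$-Lipschitz map from a subset of $\mathcal X$ to $\ell_2^m$ has a $(\Lambda/t)$-Lipschitz extension to $\mathcal X$. Let $T$ be the least integer for which $B=e^{\theta T}$ satisfies

$$B^\beta\ge\frac{100\Lambda}{\beta\theta\varepsilon}.$$

Then $\log B\le C\beta^{-1}\log\frac d{\beta\theta\varepsilon}$, and $T=\theta^{-1}\log B\le B^2$.

Choose maximal $(t_i/B)$-separated sets $\mathcal Y_i\subseteq\mathcal X$ with $\mathcal Y_{i+1}\subseteq\mathcal Y_i$. To do so, start from one point for large $i$, and add points as $i$ decreases.

The *scale* of a pair $x\ne y$ is the integer $i$ with $t_i\le\varrho(x,y)<t_{i+1}$. Let $J$ be the finite set of integers within $T$ of the scale of some pair.

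**Step 2: a truncation estimate.** Let $(f_j)_{j\in\mathbb Z}$ be maps from $\mathcal X$ into one Hilbert space, with

$$\|f_j(x)-f_j(y)\|\le\Lambda t_j^\alpha\min\{1,\varrho(x,y)/t_j\}.\tag{3}$$

Let $x,y$ have scale $i$, put $\sigma=\varrho(x,y)$, and let $\varrho(x,x'),\varrho(y,y')\le t_i/B$. We claim that

$$\Big\|\sum_j\big(f_j(x)-f_j(y)\big)-\sum_{|j-i|\le T}\big(f_j(x')-f_j(y')\big)\Big\|\le\frac\varepsilon8\sigma^\alpha.\tag{4}$$

For $s,t>0$ we have $t^\alpha\min\{1,s/t\}\le s^\alpha e^{-\beta|\log(t/s)|}$. For $u\ge0$, summing two geometric series gives

$$\sum_{j:\,|\log(t_j/s)|\ge u}t_j^\alpha\min\{1,s/t_j\}\le\frac{2s^\alpha e^{-\beta u}}{1-e^{-\beta\theta}}\le\frac{4s^\alpha e^{-\beta u}}{\beta\theta}.$$

If $|j-i|>T$, then $|\log(t_j/\sigma)|\ge\log B$. The omitted terms therefore contribute at most $4\Lambda\sigma^\alpha B^{-\beta}/(\beta\theta)$. Taking $u=0$ and $s\le\sigma/B$ gives the same bound for $\sum_j\|f_j(x)-f_j(x')\|$ and for $\sum_j\|f_j(y)-f_j(y')\|$. The total is at most $12\varepsilon\sigma^\alpha/100$, which proves (4).

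**Step 3: random projections.** Let $G_{j,z}:\mathcal H_{j,z}\to\ell_2^m$ be independent matrices with independent $\mathcal N(0,1/m)$ entries. Define

$$F_j=\sum_zG_{j,z}\psi_{j,z},\qquad\Phi_i=\omega\sum_{|j-i|\le T}t_j^\alpha F_j.$$

Let $\Gamma_i$ be defined as $\Gamma$, with the sum restricted to $|j-i|\le T$.

For $i\in J$ and $x\in\mathcal Y_{i-T}$, let $\mathcal B_{i,x}$ be the event that one of the following fails for some $y\in\mathcal Y_{i-T}$ with $\varrho(x,y)\le4t_i$:

- (A) $\|F_i(x)\|\le2$;
- (B) $\|F_i(x)-F_i(y)\|\le4\varrho(x,y)/t_i$;
- (C) $\big|\|\Phi_i(x)-\Phi_i(y)\|-\Gamma_i(x,y)\big|\le\frac\varepsilon8\Gamma_i(x,y)$.

The three random vectors here have the law $\mathcal N(0,I_m/m)$ scaled by $1$, by $\|\psi_i(x)-\psi_i(y)\|$, and by $\Gamma_i(x,y)$, respectively. The set $\mathcal Y_{i-T}$ is $(t_i/B^2)$-separated, so there are at most $(16B^2)^d$ choices of $y$. By (F1) and (L1),

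$$\mathbb P(\mathcal B_{i,x})\le6(16B^2)^de^{-m\varepsilon^2/512}.$$

By (L2), the event $\mathcal B_{i,x}$ is determined by the matrices $G_{j,z}$ with $|j-i|\le T$ and $\varrho(x,z)\le5RBt_i$. If $\mathcal B_{i,x}$ and $\mathcal B_{i',x'}$ share such a matrix, then $|i-i'|\le2T$ and

$$\varrho(x,x')\le5RB(t_i+t_{i'})\le10RB^3t_{i'}.$$

By (1), each event shares matrices with at most $(4T+1)(40RB^5)^d$ events. Since $T\le B^2$, the condition of (F2) holds when $m\ge Cd\varepsilon^{-2}\log(RB)$, which the hypothesis on $m$ ensures. Fix matrices for which no event $\mathcal B_{i,x}$ occurs.

**Step 4: extension.** Let $j\in J$. On $\mathcal Y_{j-T}$, the map $F_j$ is bounded by $2$, by (A). It is $(4/t_j)$-Lipschitz there, by (B) for pairs within $4t_j$ and by (A) for the other pairs.

Extend this restriction to $\mathcal X$, and compose it with the projection on the ball of radius $2$. We get a $(\Lambda/t_j)$-Lipschitz map $\widetilde F_j$ that is bounded by $2$ and equals $F_j$ on $\mathcal Y_{j-T}$. Set $\widetilde F_j=0$ for $j\notin J$, and define

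$$\phi=\omega\sum_jt_j^\alpha\widetilde F_j.$$

**Step 5: distortion.** Let $x,y$ have scale $i$ and distance $\sigma$. Let $x',y'$ be their nearest points in $\mathcal Y_i$. Then $\varrho(x',y')\le et_i+2t_i/B\le4t_i$.

For $|j-i|\le T$ we have $j\in J$ and $\mathcal Y_i\subseteq\mathcal Y_{j-T}$, so $\widetilde F_j=F_j$ at $x'$ and $y'$. The maps $f_j=\omega t_j^\alpha\widetilde F_j$ satisfy (3), and (4) gives

$$\big|\|\phi(x)-\phi(y)\|-\|\Phi_i(x')-\Phi_i(y')\|\big|\le\varepsilon\sigma^\alpha/8.$$

The maps $f_j=\omega t_j^\alpha\psi_j$, placed in mutually orthogonal subspaces, also satisfy (3). Hence

$$|\Gamma(x,y)-\Gamma_i(x',y')|\le\varepsilon\sigma^\alpha/8.$$

By (L3), it follows that $\Gamma_i(x',y')\le4\sigma^\alpha$. Property (C) then gives

$$\big|\|\Phi_i(x')-\Phi_i(y')\|-\Gamma_i(x',y')\big|\le\varepsilon\sigma^\alpha/2.$$

Adding the three estimates completes the proof. ∎

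**Proof of Theorem 3.** It suffices to treat finite $\mathcal X$, with $m$ independent of $\mathcal X$. Indeed, fix a point $x_0$ and translate so that $\phi(x_0)=0$. Each $\phi(x)$ then lies in a fixed compact ball, and each constraint in (2) is closed. Tychonoff's theorem passes from finite subsets to the whole space.

In each case we construct maps that satisfy (L1), (L2), and

$$|\Gamma(x,y)-\sigma^\alpha|\le\tfrac\varepsilon2\sigma^\alpha,\qquad\sigma=\varrho(x,y).$$

This implies (L3). In both cases $\log R$ and $\log(1/\theta)$ are at most $C\log(d/\varepsilon)$. Lemma 3, with accuracy $\varepsilon/2$, then gives the theorem.

*Case (i).* Set $\theta=\varepsilon/4$ and $R=24d/\sqrt\theta$. Let $h^j$ be the map of Lemma 1 for $\rho=Rt_j$. By (F5), there are unit vectors $g_j(x)$ in a finite-dimensional space with $\langle g_j(x),g_j(y)\rangle=e^{-u^2}$, where $u=\sigma/t_j$. Define

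$$\psi_{j,z}(x)=h^j_z(x)\,g_j(x).$$

Then $\|\psi_j(x)\|=1$, condition (L2) holds, and

$$\tfrac12\|\psi_j(x)-\psi_j(y)\|^2=1-\langle h^j(x),h^j(y)\rangle e^{-u^2}.$$

Lemma 1 gives $0\le1-\langle h^j(x),h^j(y)\rangle\le\theta u^2/2$. Since $u^2e^{-u^2}\le1-e^{-u^2}$,

$$1-e^{-u^2}\le\tfrac12\|\psi_j(x)-\psi_j(y)\|^2\le(1+\theta)(1-e^{-u^2}).$$

In particular, (L1) holds.

Let $k(t)=t^{2\alpha}(1-e^{-\sigma^2/t^2})$. The derivative of $\log k$ with respect to $\log t$ lies in $[-2,2]$. Hence $\theta\sum_jk(t_j)$ is within a factor $e^{\pm2\theta}$ of

$$\int_0^\infty k(t)\frac{\mathrm dt}t=I\sigma^{2\alpha},\qquad I=\int_0^\infty t^{2\alpha}(1-e^{-1/t^2})\frac{\mathrm dt}t.$$

The integral $I$ is finite because $0<\alpha<1$, and its part over $(0,1)$ exceeds $1/4$. Take $\omega^2=\theta/(2I)\le1$. Then $\Gamma(x,y)/\sigma^\alpha$ lies in $[e^{-\theta},e^{3\theta/2}]\subseteq[1-\varepsilon/2,1+\varepsilon/2]$.

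*Case (ii).* Here $\alpha\le1/2$. Set $\theta=1$ and $R=12d$, and let $\psi_j$ be the map of Lemma 1 for $\rho=Rt_j$. Conditions (L1) and (L2) are immediate.

Since the entries are nonnegative, $\|\psi_j(x)-\psi_j(y)\|^2\le\min\{2,4\sigma^2/t_j^2\}$. When $t_j\le\sigma/(24d)$, the supports are disjoint and this squared distance equals $2$.

Take $\omega^2=(1-e^{-2\alpha})/2\le\alpha$. For every $s>0$,

$$(s/e)^{2\alpha}\le2\omega^2\sum_{t_j\le s}t_j^{2\alpha}\le s^{2\alpha}.$$

With $s=\sigma/(24d)$, we get $\Gamma(x,y)\ge(66d)^{-\alpha}\sigma^\alpha\ge(1-\varepsilon/2)\sigma^\alpha$. With $s=\sigma$, we get

$$\Gamma(x,y)^2\le\sigma^{2\alpha}+4\alpha\sigma^2\sum_{t_j>\sigma}t_j^{2\alpha-2}\le\Big(1+\frac{4\alpha}{1-e^{-1}}\Big)\sigma^{2\alpha}\le(1+\varepsilon)\sigma^{2\alpha}.$$

Therefore $\Gamma(x,y)\le(1+\varepsilon/2)\sigma^\alpha$. ∎

## C Negative Results

Both proofs use the following identity in a Euclidean space:

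$$2\langle a-b,a'-b'\rangle=\|a-b'\|^2+\|b-a'\|^2-\|a-a'\|^2-\|b-b'\|^2.\tag{$*$}$$

**Proof of Theorem 6.** Write $K=1+\kappa$ and $D(x,y)=\|\phi(x)-\phi(y)\|$.

**Step 1: comparing pairs.** Let $x\ne y$ and $x',y'$ be states with $\|x'-y'\|\le L\|x-y\|$. The action

$$M=\frac{(x'-y')(x-y)^\top}{\|x-y\|^2},\qquad b=x'-Mx$$

is admissible, and it sends $x$ to $x'$ and $y$ to $y'$. Apply the triangle inequality for $\mathcal W$ through the two latent predictions under this action. We get

$$\|x'-y'\|\le L\|x-y\|\quad\Longrightarrow\quad D(x',y')\le KD(x,y)+2\eta_p.\tag{5}$$

Let $\Delta=D(e_1,-e_1)$. The rewards at these two states differ by $2$, so $\Delta\ge2-2\eta_r\ge1$. By (5), all states $x,y$ satisfy $D(x,y)\le K\Delta+2\eta_p\le2\Delta$.

**Step 2: close states have distant encodings.** Let $n\ge1$ and $\|x-y\|\ge2L^{-n}$. Starting from $(x,y)$, apply (5) along the pairs $(L^{k-n}e_1,-L^{k-n}e_1)$ for $k=1,\dots,n$. This gives $\Delta\le K^nD(x,y)+2\eta_p(K^n-1)/\kappa$, so

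$$D(x,y)\ge K^{-n}\Delta-2\eta_p/\kappa.\tag{6}$$

Now fix $n=\lfloor1/\kappa\rfloor$ and $\delta=2L^{-n}$. Since $K^n\le e$ and $2\eta_p/\kappa\le\Delta/10$,

$$\|x-y\|\ge\delta\quad\Longrightarrow\quad D(x,y)\ge\Delta/4.\tag{7}$$

**Step 3: part (a).** Let $x_1,\dots,x_N$ be a maximal $2\delta$-separated subset of the ball of radius $1/2$ about the origin. By volume, $N\ge(4\delta)^{-d}=(L^n/8)^d$. Since $L\ge2$ and $n-3\ge1/(2\kappa)$,

$$\log N\ge\frac{d\log L}{2\kappa}.\tag{8}$$

The points $\phi(x_i)$ are $\Delta/4$-separated and lie in a ball of radius $2\Delta$. A volume comparison in $E$ gives $N\le17^m$, which proves (a).

**Step 4: part (b).** Let $v=\delta e_1$ and $u_i=\phi(x_i+v)-\phi(x_i)$. The points $x_i+v$ belong to $\mathcal S$, and (7) gives $\|u_i\|\ge\Delta/4$.

Fix $i\ne j$, and let $w=\|x_i-x_j\|\ge2\delta$. The pairs $(x_i,x_j)$ and $(x_i+v,x_j+v)$ are at distance $w$. The pairs $(x_i+v,x_j)$ and $(x_i,x_j+v)$ are at distances in $[w/2,3w/2]$.

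Since $L\ge2$, implication (5) applies in both directions between a pair of the first kind and a pair of the second kind. Their latent distances thus differ by at most $2\kappa\Delta+2\eta_p\le3\kappa\Delta$. The squares of these distances differ by at most $12\kappa\Delta^2$. By $(*)$,

$$|\langle u_i,u_j\rangle|\le12\kappa\Delta^2\le192\kappa\,\|u_i\|\,\|u_j\|.$$

For $\kappa\le1/400$, we have $192\kappa<1/2$, and (8) gives $N\ge2^{1/(2\kappa)}\ge\kappa^{-2}$. Apply (F4) to the vectors $u_i/\|u_i\|$, with $u=192\kappa$. Together with (8), this proves (b).

**Step 5: exact models.** Statements (5) and (6) hold for every $K>1$. For an exact model and every large $n$, the construction of Step 3 gives at least $(L^n/8)^d$ states. Their encodings are $K^{-n}\Delta$-separated and lie in a ball of radius $K\Delta$. Hence

$$(L^n/8)^d\le(1+2K^{n+1})^m.$$

Letting $n\to\infty$ gives $m\log K\ge d\log L$. ∎

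**Proof of Proposition 4.** Let $q=2^d$ and $n=\lceil1/\alpha\rceil$. Let $\mathcal X$ be the set of words of length $n+1$ over $\{1,\dots,q\}$. For $x\ne y$, set $\varrho(x,y)=2^{-k}$, where $k$ is the length of their longest common prefix.

Every ball consists of the words with a given prefix. It is therefore covered by $q$ balls of half the radius, and $\dim\mathcal X\le d$.

To embed $\mathcal X$ in Hilbert space, take orthonormal vectors indexed by prefixes. Choose $a_1,\dots,a_{n+1}\ge0$ with $2\sum_{l>k}a_l^2=4^{-k}$ for $0\le k\le n$. The map $x\mapsto\sum_la_le_{x_1\cdots x_l}$ is an isometry.

Let $\phi$ satisfy (2). For each word $w$ of length $n$, set $u_w=\phi(w1)-\phi(w2)$. Since $n\alpha\le3/2$, we have $\|u_w\|\ge(1-\varepsilon)2^{-n\alpha}\ge1/3$.

For $w\ne w'$, the four distances between $\{w1,w2\}$ and $\{w'1,w'2\}$ are equal and at most $1$. By (2), the four corresponding squared distances in $\ell_2^m$ lie in an interval of length at most $4\varepsilon$. By $(*)$,

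$$|\langle u_w,u_{w'}\rangle|\le4\varepsilon\le36\varepsilon\,\|u_w\|\,\|u_{w'}\|.$$

There are $q^n\ge2^{d/\alpha}\ge\varepsilon^{-2}$ such vectors. Applying (F4) with $u=36\varepsilon$ gives the claim. ∎
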